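# Root-T Specification Tests for the Error Law in Vector Multiplicative Error Models with Feedback and a Rough News Impact Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests for the error law in a $d$-dimensional multiplicative error model with conditional mean $\mu_t=g(x_{t-1})+B\mu_{t-1}$, where both $g$ and $B$ are unknown. In nonparametric regression, root-$T$ inference on the error variance requires Hölder smoothness at least $d/4$. We show that the feedback term removes this barrier. Suppose that no row of $B$ vanishes, the range of $g$ contains a ball, the process is stationary with finite mean and summable mixing coefficients, and the errors have all moments and a smooth positive density. Then the Laplace transform of the errors can be estimated at the rate $T^{-1/2}$, for every Hölder exponent $s>0$ of $g$ and every $d$. The resulting test detects all alternatives at weighted distance of order $T^{-1/2}$ from the null family. For regular parametric families, subsampling gives asymptotically exact critical values. If $B=0$ and $s<d/4$, $s\le1$, no test for independent Gamma errors attains this rate.

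## 1 Introduction

A vector multiplicative error model (vMEM) writes a positive time series as the elementwise product of its conditional mean and an independent error (Engle 2002; Cipollini et al. 2013). Forecasts of quantiles and other risk measures depend on the law of this error, so a proposed law should be tested.

Tests for univariate models were developed by Fernandes and Grammig (2005), Meintanis et al. (2020) and Perera and Silvapulle (2023). Hudecová and Meintanis (2025) treated the vector case by means of the Laplace transform (LT) of the residuals. These procedures assume a correct parametric model for the conditional mean, and a rejection may be caused by that model rather than by the error law. A natural remedy is to keep the GARCH-type recursion but leave the effect of the latest observation unspecified, as in Engle and Ng (1993) and Linton and Mammen (2005).

This remedy appears to be expensive. Root-$T$ theory for nonparametric residuals requires a number of derivatives that grows with the dimension (Müller et al. 2009; Neumeyer and Van Keilegom 2010); see Neumeyer and Selk (2013) for univariate time series. Some smoothness is needed by any method. In regression on $d$ covariates with an $s$-Hölder mean, $s\le 1$, the minimax rate for the error variance is $T^{-1/2}\vee T^{-4s/(4s+d)}$ (Robins et al. 2008; Shen et al. 2020; Aronow and Lopatto 2026). For $s>1$ see also Dobriban et al. (2026). The reason is that fine oscillations of the mean look like noise. An additive structure of the mean only lowers the threshold to $1/4$ (Shen et al. 2020).

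This paper shows that the GARCH-type vMEM has no such threshold. Under the mixing, error-smoothness and non-degeneracy conditions of Section 3.3, a pilot estimator of the mean with *any* polynomial rate suffices for root-$T$ inference on the error law. Such a pilot exists for every positive Hölder exponent, in every dimension. To our knowledge, no result of this kind was available.

The mechanism is visible for $d=1$. To first order, unresolved oscillations of $g$ add to the conditional variance of $x_t$ a function of $x_{t-1}$ plus a function of earlier observations. A change of the error variance adds a multiple of $\mu_t^2$, which contains the product $2g(x_{t-1})B\mu_{t-1}$. This product separates the two effects, and it is absent when $B=0$. We turn the observation into an exact identity for moments of every order.

Several ingredients are borrowed. Removing an unknown function by matching pairs goes back at least to Ahn and Powell (1993). Unbiased estimation of functions of a noisy argument is as in Stefanski (1989). Higher-order bias correction through moments of the noise was used for treatment effects by Mackey et al. (2018) and Jin et al. (2025).

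Section 2 states the model and the hypothesis. The test statistic and its asymptotic properties are given in Section 3. Section 4 shows that feedback is necessary, and Section 5 concludes. All proofs are in the Appendix.

## 2 Considered model and the null hypothesis

Let $\mathbb R_+^d=(0,\infty)^d$ and $\mathcal F_t=\sigma\{x_j,\ j\le t\}$. We observe $x_1,\dots,x_T\in\mathbb R_+^d$ from
$$x_t=\mu_t\odot\varepsilon_t,\qquad \mu_t=g(x_{t-1})+B\mu_{t-1}.\tag{1}$$
Here $\odot$ and $\oslash$ denote elementwise product and division, and $\mu_t$ is $\mathcal F_{t-1}$-measurable. The error $\varepsilon_t$ is independent of $\mathcal F_{t-1}$ and has law $F$, density $f$, mean $\mathbf 1=(1,\dots,1)^\top$ and LT $L(u)=\mathsf E e^{-u^\top\varepsilon_t}$. The choice $g(x)=\alpha_0+Ax$ gives the usual vMEM(1,1).

For a family $\mathcal G=\{G_\varphi;\ \varphi\in\Phi\}$ of laws with LTs $L_\varphi$, we test
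$$\mathcal H_0:\ F\in\mathcal G .$$
Fix a probability density $W$ on $\mathbb R_+^d$, write $\|\cdot\|_W$ for the norm of $L^2(W)$, and put
$$\operatorname{dist}(F,\mathcal G)=\inf_\varphi\|L-L_\varphi\|_W .$$

We use multi-indices $\beta,\gamma$ and write $m^0_\gamma=\mathsf E\varepsilon_t^\gamma$. We also set $q(u)=f(\mathbf 1\oslash u)/(u_1\cdots u_d)$. Given $\mathcal F_{t-1}$, the vector $x_t$ then has density $q(\mu_t\oslash x)/(x_1\cdots x_d)$.

## 3 Test statistic

### 3.1 Residuals and their correction

The first half of the sample is used to compute pilot estimators $\hat g,\hat B$ and a set $\mathcal X$ on which $\hat g$ is trusted. Let $J=\lceil\log^2T\rceil$. For $T/2<t<T$ define
$$z_t=\sum_{j=0}^{J-1}\hat B^j\hat g(x_{t-1-j}),\qquad \hat\varepsilon_t=x_t\oslash z_t .$$
Call $t$ *retained* if $x_{t-1},\dots,x_{t-J}\in\mathcal X$. Let $\rho$ be a Lipschitz function with values in $[0,1]$ and compact support in $\mathbb R_+^d$. Put $a_t=\rho(z_t)$ if $t$ is retained and $a_t=0$ otherwise, and write
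$$\mathsf A\,\xi_t=\sum_t a_t\xi_t\Big/\sum_t a_t .$$
For a smooth compactly supported kernel $H$ and $H_h=h^{-d}H(\cdot/h)$, set
$$\hat L(u)=\mathsf A\,e^{-u^\top\hat\varepsilon_t},\qquad \hat q(u)=\mathsf A\,H_h(\log u+\log\hat\varepsilon_t).$$

Both estimators are biased, because $\hat\varepsilon_t=\varepsilon_t\odot w_t$ with $w_t=\mu_t\oslash z_t$. The bias can be removed if the first $N$ moments of $F$ are known. Let $m=(m_\gamma)_{|\gamma|\le N}$ be candidate values of these moments, with $m_\gamma=1$ for $|\gamma|\le1$. Then
$$v_\gamma(m)=\sum_{\beta\le\gamma}\binom{\gamma}{\beta}(-1)^{|\gamma-\beta|}\frac{\mathsf A\,\hat\varepsilon_t^{\,\beta}}{m_\beta}$$
estimates $v_\gamma^0=\mathsf A(w_t-\mathbf 1)^\gamma$. Define the differential operators
$$\mathcal E_v=\sum_{1\le|\gamma|\le N}\frac{v_\gamma}{\gamma!}\,u^\gamma\partial^\gamma,\qquad \mathcal R_v=\sum_{i=0}^N(-\mathcal E_v)^i ,$$
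and the corrected estimators $L_m=\mathcal R_{v(m)}\hat L$ and $q_m=\mathcal R_{v(m)}\hat q$.

### 3.2 Estimation of the moments

If two time points had $x_t=x_{t'}$, then
$$\mu_{t+1}+B\mu_{t'}=g(x_t)+B\mu_t+B\mu_{t'}$$
would be invariant under the exchange of $t$ and $t'$, whatever $g$ is. We replace the tie by the conditional density of $x_{t'}$ at $x_t$, and the unknown means by nearly unbiased estimators.

If the Taylor polynomial of degree $N$ of a function $\chi$ at $z$ is $\sum_\beta c_\beta y^\beta$, put
$$U_m\chi(x,z)=\sum_\beta c_\beta\,x^\beta/m_\beta .$$
Let $\theta=(m,D)$, where the matrix $D$ is a candidate for $B$, and let $\theta_0=(m^0,B)$. For $1\le|\gamma|\le N$ and $z_t^+=\hat g(x_t)+\hat Bz_t$ consider
$$\chi_\gamma(y,y')=q_m(y'\oslash x_t)\,\big(y-z_t^++Dy'-\hat Bz_{t'}\big)^\gamma .\tag{2}$$
Let $\Gamma_\gamma(t,t')$ be the result of applying $U_m$ to (2) in $y$ at $(x_{t+1},z_t^+)$ and in $y'$ at $(x_{t'},z_{t'})$.

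Fix a compact cube $K\subset\mathbb R_+^d$ and let $\pi(\mathrm dx)=\mathbf 1_K(x)\,\mathrm dx/(x_1\cdots x_d)$. We use the following weights $\omega(x,z,z')$, all antisymmetric in $(z,z')$.

- For $|\gamma|=1$, the $d$ weights $z_i'-z_i$.
- For $|\gamma|\ge2$, the single weight $\omega_\gamma$ obtained from $(\hat g(x)+\hat Bz)^\gamma-(\hat g(x)+\hat Bz')^\gamma$ by subtracting its $\pi$-average over $x$.

Let $\hat\Psi(\theta)$ be the vector with entries
$$\mathsf A_t\mathsf A_{t'}\ \frac{\mathbf 1_K(x_t)\,\omega(x_t,z_t,z_{t'})\,\Gamma_\gamma(t,t')}{\hat q(z_t\oslash x_t)\,\hat q(z_{t'}\oslash x_t)} .\tag{3}$$
It has as many entries as $\theta$ has free coordinates.

Let $r$ be the accuracy of the pilot, specified below. Let $\Theta_T$ be the closed ball of radius $\sqrt r$ around $\big((\mathsf A\hat\varepsilon_t^{\,\gamma})_{2\le|\gamma|\le N},\hat B\big)$, and let $(\tilde m,\tilde B)$ minimise $|\hat\Psi|$ over $\Theta_T$. Our estimator and test statistic are
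$$\tilde L=L_{\tilde m},\qquad S_{T,W}=T\inf_\varphi\|\tilde L-L_\varphi\|_W^2 .$$
If a denominator can vanish, the estimators are set to zero. The probability of this event tends to zero.

### 3.3 Asymptotics

Fix $s\in(0,1]$ and $M\ge2$, and take $K=[1/M,M]^d$. Let $\mathcal P$ be the set of models (1) that satisfy the following assumptions.

- **A1** The components of $g$ are at least $1/M$, $|g(\mathbf 1)|\le M$, and $|g(x)-g(x')|\le M(|x-x'|^s+|x-x'|)$. The matrix $B$ has nonnegative entries and $\|B^k\|\le Me^{-k/M}$ for all $k\geq 0$.
- **A2** The law $F$ belongs to a fixed set $\mathfrak F$ of laws with positive $C^\infty$ densities on $\mathbb R_+^d$. Each moment is bounded uniformly over $\mathfrak F$. So are $\log f$ and each of its derivatives on each compact set.
- **A3** The process $\{(x_t,\mu_t)\}$ is strictly stationary, $\mathsf E|x_t|\le M$, and the strong mixing coefficients of $\{x_t\}$ have sum at most $M$.
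- **A4** The set $g(K)$ contains a ball of radius $1/M$.
- **A5** Every row of $B$ has norm at least $1/M$.

The pilot must have the following property, with $r=T^{-\kappa}$ for some $\kappa\in(0,1/4)$.

- **P** Uniformly over $\mathcal P$, the proportion of retained times tends to one in probability. With probability tending to one, $\|\hat B-B\|\le r$, $\sup_K|\hat g-g|\le r$, and $|z_t-\mu_t|\le r$ for all retained $t$.

**Proposition 1.** *For every $s\in(0,1]$ and $d\ge1$ there is a least squares pilot that satisfies P with some $\kappa=\kappa(s,d)>0$.*

The remaining tuning constants are chosen as follows.

- Take $N\ge2$ with $(N+1)\kappa>1/2$.
- Put $j_0=N+4d+1$, $j_1=j_0+N^2+2d$ and $h=r^{1/(2j_1)}$. Let $H$ have order at least $j_1/\kappa$.
- Let $\rho=1$ on a cube $K_1=[1/M,M_1]^d$. Here $M_1$ is so large that A1 implies $g(x)+By\in K_1$ whenever $x\in K$, $y\in\mathbb R_+^d$ and $|y|\le2M$.

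**Theorem 1.** *Let the pilot satisfy P. For every $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that*
$$\limsup_{T\to\infty}\ \sup_{\mathsf P\in\mathcal P}\ \mathsf P\Big(\|\tilde L-L\|_W+\|\tilde B-B\|>C_\alpha T^{-1/2}\Big)\le\alpha .$$
*Consequently, for any family $\mathcal G$, the test that rejects when $S_{T,W}>C_\alpha^2$ has asymptotic level at most $\alpha$, uniformly over the null models in $\mathcal P$. Its asymptotic power is at least $1-\alpha$, uniformly over the models in $\mathcal P$ with $\operatorname{dist}(F,\mathcal G)>2C_\alpha T^{-1/2}$.*

Thus the rate is the one that would be obtained from the unobserved errors. The smoothness of $g$ and the dimension affect only the constants.

Assumptions A1 and A4 allow nowhere differentiable functions of linear growth. For large $M$ they also cover $g(x)=\alpha_0+Ax$ with positive $\alpha_0$ and nonnegative nonsingular $A$. Assumption A2 covers log-normal laws, and Gamma marginals joined by the independence or a Gaussian copula, with parameters in compact sets. Assumption A3 is of the usual kind; see Doukhan and Neumann (2019) for mixing of such recursions without contraction in the observations. The essential condition is A5, as Section 4 shows.

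Call $\mathcal G$ *regular at* $\varphi_0$ if three conditions hold:

- $\varphi_0$ is an interior point of $\Phi\subset\mathbb R^k$;
- the map $\varphi\mapsto L_\varphi\in L^2(W)$ has an injective derivative at $\varphi_0$;
- $\|L_\varphi-L_{\varphi_0}\|_W\to0$ implies $\varphi\to\varphi_0$.

Let $\Pi$ be the orthogonal projection onto the range of this derivative.

**Theorem 2.** *Let the pilot satisfy P and fix a model in $\mathcal P$. Then $\sqrt T(\tilde L-L)$ converges in distribution in $L^2(W)$ to a centred Gaussian element $Z$. If $F=G_{\varphi_0}$ and $\mathcal G$ is regular at $\varphi_0$, then $S_{T,W}$ converges in distribution to $\|Z-\Pi Z\|_W^2$, which has a continuous distribution function.*

### 3.4 Subsampling test

The constant $C_\alpha$ can be avoided by subsampling (Politis et al. 1999). Choose a block length $\ell\to\infty$ with $\ell/T\to0$.

1. Compute $S_{T,W}$ from the whole sample.
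2. Compute $S_{\ell,W}$, including the pilot, from each block of $\ell$ consecutive observations.
3. Reject if $S_{T,W}$ exceeds the empirical $(1-\alpha)$-quantile of the block statistics.

**Corollary 1.** *Let the pilot satisfy P and fix a model in $\mathcal P$. The rejection probability tends to $\alpha$ if $F=G_{\varphi_0}$ and $\mathcal G$ is regular at $\varphi_0$. It tends to one if $\operatorname{dist}(F,\mathcal G)>0$.*

## 4 Models without feedback

Let $\mathcal P_0$ consist of the models that satisfy A1–A4 with $B=0$. Let $G$ be the law of a vector $\varepsilon$ with independent standard exponential components. Let $F_\tau$ be the law of $\varepsilon\odot(e^{\eta-\tau/2},1,\dots,1)$, where $\eta\sim N(0,\tau)$ is independent of $\varepsilon$. The set $\{F_\tau:0\le\tau\le1\}$ satisfies the bounds in A2.

**Theorem 3.** *Let $\mathcal G$ be the family of mean-one laws with independent Gamma components. Suppose that $\mathfrak F$ contains $F_\tau$ for $0\le\tau\le1$ and that $M$ is large enough. Then there are $c>0$ and models $\mathsf P_T\in\mathcal P_0$ whose error laws satisfy*
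$$\operatorname{dist}(F,\mathcal G)\ge c\,T^{-4s/(4s+d)}/\log^2T$$
*for large $T$, with the following property. Every test of level $\alpha$ over the null models in $\mathcal P_0$ has power at most $\alpha+o(1)$ at $\mathsf P_T$.*

For $s<d/4$ this distance exceeds $T^{-1/2}$ by a power of $T$. The exponent is the one known from regression. The role of Theorem 3 is to show that A5 cannot be dropped from Theorem 1.

## 5 Conclusion

Under A1–A5, the error law of a GARCH-type vMEM can be tested at the parametric rate, however small the Hölder exponent of the news impact function is. Without feedback this is impossible below the exponent $d/4$.

The results concern first-order recursions, and the construction uses $M$ and a lower bound for $s$. The exponent $\kappa$ proved in Proposition 1 is very small, so the corresponding $N$ is very large. A pilot with $\kappa>1/6$ permits $N=2$. We make no claim about efficiency or finite-sample performance.

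## Appendix: Proofs

Positive constants $c,C$ depend only on $d,s,M,\mathfrak F$ and the tuning constants. Up to the end of the proof of Theorem 1, the symbols $O_{\mathsf P}$ and $o_{\mathsf P}$ are uniform over $\mathcal P$.

We use three simple facts.

- By A3, an average over a fixed fraction of the sample of a bounded function of $J$ consecutive observations has variance at most $CJ/T$.
- The truncated mean $\mu_t^\circ=\sum_{j<J}B^jg(x_{t-1-j})$ satisfies $\mathsf E|\mu_t-\mu_t^\circ|\le Ce^{-J/M}$, which is smaller than every power of $T$.
- By A2, when $\mu_t$ lies in a fixed compact subset of $\mathbb R_+^d$, the conditional density of $x_t$ is bounded below near $K$. Moreover, $\mathsf P(|\mu_t|\le2M)\ge1/2$.

**Lemma 1.** *(a) If $P$ is a polynomial of degree at most $N$ and $\|P\|_*$ is the norm of its nonconstant coefficients, then*
$$\inf_{b\in\mathbb R}\int\{P(g(x))-b\}^2\pi(\mathrm dx)\ge c\|P\|_*^2 .$$
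*(b) For every unit vector $v$ and every real $b$, $\mathsf E\big[\mathbf 1_{K_1}(\mu_t)(v^\top\mu_t-b)^2\big]\ge c$.*

*Proof.* Let $\|P\|_*=1$. The ball in A4 lies in a fixed bounded set, so by compactness $P$ oscillates on it by at least $c$. Hence $|P(g(x))-P(g(x'))|\ge c$ for some $x,x'\in K$. By A1, half of this gap persists on neighbourhoods of $x$ and $x'$ of fixed radius. This proves (a).

For (b), condition on $\mathcal F_{t-2}$ and restrict to $|\mu_{t-1}|\le2M$ and $x_{t-1}\in K$. Then $\mu_t\in K_1$, and (a) applies with $P(y)=v^\top y$. ∎

*Proof of Proposition 1.* Put $\eta=s/(40d)$ and let $I_t$ indicate that $x_{t-1},\dots,x_{t-J}\in[0,T^\eta]^d$. For a pair $(\check g,\check B)$ satisfying A1, let $\check\mu_t=\sum_{j<J}\check B^j\check g(x_{t-1-j})$. These pairs form a compact set under locally uniform convergence. Let $(\hat g,\hat B)$ minimise the average of $I_t|x_t-\check\mu_t|^2$ over $J<t\le T/2$.

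*Step 1: the criterion.* Subtract its value at the true pair. Up to a term smaller than every power of $T$, what remains is the average of
$$I_t\big\{|\check\mu_t-\mu^\circ_t|^2-2\langle\check\mu_t-\mu^\circ_t,\ \mu^\circ_t\odot(\varepsilon_t-\mathbf 1)\rangle\big\}.$$
Its expectation is $Q(\check g,\check B)=\mathsf E I_t|\check\mu_t-\mu_t^\circ|^2$. When $I_t=1$, both $\check\mu_t$ and $\mu_t^\circ$ are $O(T^\eta)$.

In the difference $\check\mu_t-\mu^\circ_t$, replace $\check g$ and $g$ by step functions on cubes of side $T^{-2\eta/s}$. This changes the average by $O_{\mathsf P}(T^{-\eta})$ and its expectation by $O(T^{-\eta})$, uniformly. The result is a linear combination, with coefficients $O(T^{2\eta})$, of $O(J^2T^{6d\eta/s})$ fixed averages. Each has variance $O(J/T)$, by mixing or by the martingale property. The combination therefore deviates from its mean by $O_{\mathsf P}(J^{5/2}T^{-0.3})$, uniformly. It follows that $Q(\hat g,\hat B)=O_{\mathsf P}(T^{-\eta})$.

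*Step 2: the parameters.* Fix a nonrandom pair with $Q\le T^{-\eta/2}$. Since $\mathsf P(I_t=0)\le JMT^{-\eta}$, Markov's inequality gives
$$\mathsf P\big(|\check\mu_t-\mu_t|>2T^{-\eta/6}\big)\le CT^{-\eta/6}.$$
Up to a negligible truncation term, $(\check\mu_{t+1}-\mu_{t+1})-\check B(\check\mu_t-\mu_t)$ equals
$$\xi_t=(\check g-g)(x_t)+(\check B-B)\mu_t .$$
Hence $\mathsf P(|\xi_t|>CT^{-\eta/6})\le CT^{-\eta/6}$.

On $\{\mu_t\in K_1,\ x_t\in K\}$ the variable $\xi_t$ is bounded, so its second moment on this event is $O(T^{-\eta/6})$. There the law of $(\mu_t,x_t)$ dominates $c$ times the product of the law of $\mu_t$ and $\pi$. Lemma 1(b), applied for each fixed $x$, yields $\|\check B-B\|\le CT^{-\eta/12}$. Since $\mathsf E|\mu_t|\le M$, we also get
$$\mathsf P\big(|\check g-g|(x_t)>CT^{-\eta/24}\big)\le CT^{-\eta/24}.\tag{4}$$

*Step 3: the set $\mathcal X$.* Put $\delta=T^{-\eta/(50d+50)}$ and cover $[0,1/\delta]^d$ by $O(\delta^{-2d})$ grid cubes of side $\delta$. In either half of the sample, the absolute errors of the cube frequencies sum to $o_{\mathsf P}(\delta^{2d+1})$. Let $\mathcal X$ be the union of the cubes whose frequency in the first half is at least $\delta^{2d+1}$.

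The following statements hold with probability tending to one.

- Every cube in $\mathcal X$ has probability at least $\delta^{2d+1}/2$, which is of larger order than $T^{-\eta/24}$. By (4) it contains a point where $|\hat g-g|\le CT^{-\eta/24}$. By A1, $\sup_{\mathcal X}|\hat g-g|\le C\delta^s$.
- Every cube meeting $K$ has probability at least $c\delta^d$, so $K\subset\mathcal X$.
- The frequency of observations outside $\mathcal X$ is $O_{\mathsf P}(\delta)$, so the proportion of times not retained is $O_{\mathsf P}(J\delta)$.

Finally, $\sum_j\|\hat B^j-B^j\|\le C\|\hat B-B\|$ and $|g|\le C/\delta$ on $\mathcal X$. Hence $|z_t-\mu_t|\le C\delta^s$ for all retained $t$, and P holds with $r=\delta^{s/2}$. ∎

From now on, set $a_t=0$ if $|z_t-\mu_t|>r$ or if the bounds on $\hat B$ and $\hat g$ in P fail. The weights remain $\mathcal F_{t-1}$-measurable, and nothing changes with probability tending to one.

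By P and mixing, for every Lipschitz function $\phi$,
$$\frac2T\sum_ta_t\phi(z_t)=\mathsf E\rho(\mu_t)\phi(\mu_t)+o_{\mathsf P}(1).\tag{5}$$
By Lemma 1(b), with probability tending to one, $\sum_ta_t\ge cT$ and the $\mathsf A$-covariance matrix $\hat V$ of the $z_t$ has smallest eigenvalue at least $c$.

Suppose that $\xi_t$ is $\mathcal F_{t+1}$-measurable and that $\mathsf E(|\xi_t|^2\mid\mathcal F_{t-1})\le C$ when $a_t>0$. Centred terms at distance two or more are uncorrelated, so
$$\mathsf E\Big|\frac1T\sum_ta_t\{\xi_t-\mathsf E(\xi_t\mid\mathcal F_{t-1})\}\Big|^2\le\frac CT.\tag{6}$$
In particular, $\mathsf A\hat\varepsilon_t^{\,\gamma}=m^0_\gamma+O_{\mathsf P}(r)$. Thus $\theta_0\in\Theta_T$ with probability tending to one, and then
$$\epsilon:=|\theta-\theta_0|\le2\sqrt r\qquad\text{on }\Theta_T .$$

Let $K_2\subset\mathbb R_+^d$ be a compact cube containing a neighbourhood of all ratios $z\oslash x$ with $z\in\operatorname{supp}\rho$ and $x\in K$. Write $\|\cdot\|_j$ for the norm of $C^j(K_2)$.

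**Lemma 2.** *Let $\bar L(u)=\mathsf A\,L(u\odot w_t)$. Then $\|\hat L-\bar L\|_W=O_{\mathsf P}(T^{-1/2})$ and $\|\hat q-q\|_{j_0}=O_{\mathsf P}(r)$. Uniformly on $\Theta_T$,*
$$|v(m)-v^0|\le C\epsilon+O_{\mathsf P}(T^{-1/2}),\qquad \|q_m-q\|_{j_0}\le C\epsilon+O_{\mathsf P}(T^{-1/2}r^{-1/2}),$$
*and, in $L^2(W)$,*
$$L_m-L=(\hat L-\bar L)-\mathcal E_{v(m)-v^0}L+o_{\mathsf P}(T^{-1/2})+o_{\mathsf P}(1)\,\epsilon.\tag{7}$$

*Proof.* The bound for $v(m)$ follows from (6) and
$$\frac{\mathsf A\hat\varepsilon_t^{\,\beta}}{m_\beta}-\mathsf Aw_t^\beta=\frac{\mathsf A\,w_t^\beta(\varepsilon_t^\beta-m^0_\beta)}{m_\beta}+\Big(\frac{m^0_\beta}{m_\beta}-1\Big)\mathsf Aw_t^\beta .\tag{8}$$

The operators $u^\gamma\partial^\gamma$ commute with coordinatewise dilations. Any fixed product of them maps $u\mapsto e^{-u^\top y}$ to a function bounded uniformly in $u$ and $y$. By (6), such a product applied to $\hat L-\bar L$ is $O_{\mathsf P}(T^{-1/2})$ in $L^2(W)$.

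Since $|w_t-\mathbf 1|\le Cr$, Taylor's formula gives
$$\bar L=(I+\mathcal E_{v^0})L+O(r^{N+1}),$$
also after applying such a product. Moreover $|v^0|\le Cr$ and $\mathcal R_{v^0}(I+\mathcal E_{v^0})=I-(-\mathcal E_{v^0})^{N+1}$. Therefore, with $v=v(m)$,
$$L_m-L=\mathcal R_v(\hat L-\bar L)+(\mathcal R_v-\mathcal R_{v^0})\bar L+O(r^{N+1}).\tag{9}$$
As $v=o_{\mathsf P}(1)$ and $r^{N+1}=o(T^{-1/2})$, this proves (7).

Now let $\bar q(u)=\mathsf A\,q(u\odot w_t)$. Derivatives of $H_h$ up to order $j_0+N^2+d$ are $O(h^{-j_1})$. By (6) and the Sobolev inequality, the stochastic part of $\hat q-\bar q$ is $O_{\mathsf P}(T^{-1/2}h^{-j_1})$ in $C^{j_0+N^2}(K_2)$. By A2 and the order of $H$, its smoothing bias is $O(T^{-1/2})$. Since $h^{-j_1}=r^{-1/2}$, identity (9) with $q$ in place of $L$ gives the bound for $q_m$. The bound for $\hat q$ follows from $\|\bar q-q\|_{j_0}\le Cr$ and $T^{-1/2}r^{-1/2}\le r$. ∎

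Define $\bar\Psi(\theta)$ to have the entries
$$\mathsf A_t\mathsf A_{t'}\int\frac{q(\mu_t\oslash x)\,\omega(x,z_t,z_{t'})}{\hat q(z_t\oslash x)\,\hat q(z_{t'}\oslash x)}\ \bar\Gamma_\gamma\ \pi(\mathrm dx).\tag{10}$$
Here $\bar\Gamma_\gamma$ arises from $\Gamma_\gamma(t,t')$ by the substitutions
$$x_t\to x,\qquad x_{t+1}^\beta\to m_\beta^0\,(g(x)+B\mu_t)^\beta,\qquad x_{t'}^\beta\to m_\beta^0\,\mu_{t'}^\beta .$$
The three substitutions refer to the three distinct arguments of $\Gamma_\gamma$, also when time indices coincide.

**Lemma 3.** $\sup_{\Theta_T}|\hat\Psi-\bar\Psi|=O_{\mathsf P}(T^{-1/2})$.

*Proof.* The summand in (3) is a finite sum of terms
$$\mathbf 1_K(x_t)\,R\big(x_t,\hat g(x_t),z_t,z_{t'}\big)\,x_{t+1}^\beta\,x_{t'}^{\beta'} .$$
The function $R$ is random and depends on $\theta$. By Lemma 2, with probability tending to one it has bounded $C^{4d+1}$ norm on a fixed box in $\mathbb R^{4d}$, uniformly on $\Theta_T$. No smoothness of $\hat g$ is used here, since $\hat g(x_t)$ is a separate argument.

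Extend $R$ to a periodic function with comparable norm and expand it in a Fourier series. The coefficients satisfy $|R_{k,k'}|\le C(1+|k|+|k'|)^{-4d-1}$, and this bound is summable. The double average becomes
$$\sum_{k,k'}R_{k,k'}\,(\mathsf A\xi_{t,k})(\mathsf A\xi'_{t,k'}),\tag{11}$$
where, for the Fourier basis functions $e_k$ and $e_{k'}$,
$$\xi_{t,k}=\mathbf 1_K(x_t)\,e_k(x_t,\hat g(x_t),z_t)\,x_{t+1}^\beta,\qquad \xi'_{t,k'}=e_{k'}(z_t)\,x_t^{\beta'} .$$
Replacing these variables by their conditional means given $\mathcal F_{t-1}$ gives exactly the corresponding term of (10). Bound (6) applies to both, with a constant independent of $k$ and $k'$. Summing against the deterministic bound on $|R_{k,k'}|$ proves the claim. ∎

For $2\le|\gamma|\le N$ put
$$b_\gamma=\sum_{\beta\le\gamma}\binom\gamma\beta(-1)^{|\gamma-\beta|}\Big(\frac{m^0_\beta}{m_\beta}-1\Big).$$
This transformation is triangular, so $c|m-m^0|\le|b|\le C|m-m^0|$ on $\Theta_T$.

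**Lemma 4.** *There is a linear map $\Lambda_T$ such that $\Lambda_T$ and its inverse are bounded by $C$ with probability tending to one, and, uniformly on $\Theta_T$,*
$$\bar\Psi(\theta)=\Lambda_T(b,D-B)+o_{\mathsf P}(T^{-1/2})+o_{\mathsf P}(1)\,\epsilon .$$

*Proof.* Fix $x\in K$ and times $t,t'$ with positive weights. Write $\mu,z,\mu',z'$ for $\mu_t,z_t,\mu_{t'},z_{t'}$. Put $\mu^+=g(x)+B\mu$ and $z^+=\hat g(x)+\hat Bz$, so that $|\mu^+-z^+|\le Cr$. Let $\Delta=\|q_m-q\|_{j_0}$.

*Step 1: expansion.* In one variable, the substitution $x^\beta\to m^0_\beta\mu^\beta$ turns $U_m\chi(x,z)$ into
$$\sum_\beta c_\beta\mu^\beta+\sum_\beta c_\beta\mu^\beta\Big(\frac{m^0_\beta}{m_\beta}-1\Big).$$
The first sum is $\chi(\mu)+O(r^{N+1})$. In the second we may replace $\mu$ by $z$ at a cost $O(r\epsilon)$. It then equals $\sum_{2\le|\beta|\le N}b_\beta z^\beta\partial^\beta\chi(z)/\beta!$. Applying this in both variables gives
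$$\bar\Gamma_\gamma=\chi_\gamma(\mu^+,\mu')+\sum_{2\le|\beta|\le N}\frac{b_\beta}{\beta!}\Big[(z^+)^\beta\partial_y^\beta+(z')^\beta\partial_{y'}^\beta\Big]\chi_\gamma(z^+,z')+O(r^{N+1}+r\epsilon+\epsilon^2).\tag{12}$$

*Step 2: the exchange identity.* The vector
$$S=g(x)-\hat g(x)+(B\mu-\hat Bz)+(B\mu'-\hat Bz')$$
is $O(r)$ and symmetric in $t,t'$. We have $\chi_\gamma(\mu^+,\mu')=q_m(\mu'\oslash x)\,(S+(D-B)\mu')^\gamma$. Up to $O((r+\epsilon)(\epsilon+\Delta))$, this equals
$$q(\mu'\oslash x)\,S^\gamma+\mathbf 1\{|\gamma|=1\}\,q(z'\oslash x)\,\big((D-B)z'\big)^\gamma .$$
Insert the first term into (10). All factors are then symmetric in $t,t'$ except $\omega$, which is antisymmetric. So this term contributes *exactly zero*, for every $g$ and every $\hat g$.

*Step 3: the linear terms.* All remaining terms are $O(\epsilon)$. In the sum in (12) we may replace $D$ by $\hat B$ and $q_m$ by $q$, at a cost $O(\epsilon(r+\epsilon+\Delta))$. Then $\chi_\gamma$ becomes
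$$q(y'\oslash x)\,\big(y-z^++\hat B(y'-z')\big)^\gamma .$$
Its derivatives at $(z^+,z')$ contribute as follows.

- The derivatives in $y$ give $b_\gamma(z^+)^\gamma q(z'\oslash x)$ if $|\gamma|\ge2$, and nothing if $|\gamma|=1$.
- The derivatives in $y'$ with $|\beta|<|\gamma|$ vanish.
- Those with $|\beta|=|\gamma|$ give $q(z'\oslash x)$ times a quantity that does not depend on $x$.
- Those with $|\beta|>|\gamma|$ give bounded multiples of $b_\beta$.

By Lemma 2,
$$\frac{q(\mu\oslash x)\,q(z'\oslash x)}{\hat q(z\oslash x)\,\hat q(z'\oslash x)}=1+O_{\mathsf P}(r).$$
Since $\int\omega_\gamma\,\mathrm d\pi=0$, the terms with $|\beta|=|\gamma|\geq2$ in $y'$ drop out. By antisymmetry and centring,
$$\mathsf A_t\mathsf A_{t'}\int\omega_\gamma\,(z^+)^\gamma\,\mathrm d\pi=\frac12\,\mathsf A_t\mathsf A_{t'}\int\omega_\gamma^2\,\mathrm d\pi=:d_\gamma .$$
The linear part of (10) therefore has the entries
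$$d_\gamma b_\gamma+\sum_{|\beta|>|\gamma|}\lambda_{\gamma\beta}b_\beta\quad(|\gamma|\ge2),\qquad \pi(K)\big((D-B)\hat V\big)_{ji}+\sum_\beta\lambda_{ji\beta}b_\beta\quad(1\le i,j\le d),$$
with bounded coefficients $\lambda$. This defines $\Lambda_T$. The total remainder is $O_{\mathsf P}\big(r^{N+1}+(r+\epsilon)(\epsilon+\Delta)\big)$. By Lemma 2 it has the stated form.

*Step 4: invertibility.* The system is triangular and $\hat V\ge cI$, so it remains to show that $d_\gamma\ge c$. Consider
$$P(y)=(y+Bz)^\gamma-(y+Bz')^\gamma .$$
Its homogeneous part of degree $|\gamma|-1\ge1$ is $\sum_j(B(z-z'))_j\,\partial_jy^\gamma$. The nonzero terms of this sum are distinct monomials. Choose $j$ with $\gamma_j>0$. Lemma 1(a) and P give
$$\int\omega_\gamma^2\,\mathrm d\pi\ge c\,(B(z-z'))_j^2-Cr .$$
Averaging yields $d_\gamma\ge c\,(B\hat VB^\top)_{jj}-Cr$. By A5 this is bounded away from zero. ∎

*Proof of Theorem 1.* By Lemmas 3 and 4, $|\hat\Psi(\theta_0)|=O_{\mathsf P}(T^{-1/2})$. Also, uniformly on $\Theta_T$,
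$$|\hat\Psi(\theta)|\ge(c-o_{\mathsf P}(1))\,|\theta-\theta_0|-O_{\mathsf P}(T^{-1/2}).$$
The minimiser thus satisfies $(\tilde m,\tilde B)-\theta_0=O_{\mathsf P}(T^{-1/2})$. Lemma 2 then gives $\|\tilde L-L\|_W=O_{\mathsf P}(T^{-1/2})$. The statements about the test follow from
$$\big|\sqrt{S_{T,W}/T}-\operatorname{dist}(F,\mathcal G)\big|\le\|\tilde L-L\|_W .\qquad∎$$

*Proof of Theorem 2.* Consider the centred sums (6) that occur in (8), in (11) and in $\hat L-\bar L$. Replace in them $a_t,z_t,\hat g$ by $\rho(\mu_t),\mu_t,g$. By P, each summand changes by $o(1)$ in average mean square, so each sum changes by $o_{\mathsf P}(T^{-1/2})$. Up to boundary terms, the new sums are averages of stationary ergodic square-integrable martingale differences.

The averages of the conditional means in (11) converge to constants, by P and the ergodic theorem. By Lemma 2, the coefficients $R_{k,k'}$ converge to nonrandom limits, uniformly on $\Theta_T$ and under the summable bound of Lemma 3. Hence, uniformly on $\Theta_T$,
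$$\sqrt T(\hat\Psi-\bar\Psi)=Z_T+o_{\mathsf P}(1),$$
where $Z_T$ is a normalised sum of stationary martingale differences that does not depend on $\theta$.

By (5), $\Lambda_T$ converges in probability to an invertible map. Since $b$ is a local diffeomorphism of $m$, there is an invertible matrix $\Lambda$ with
$$\sqrt T\,\hat\Psi(\theta_0+\vartheta/\sqrt T)=\Lambda\vartheta+Z_T+o_{\mathsf P}(1)$$
uniformly for bounded $\vartheta$. At $\vartheta=-\Lambda^{-1}Z_T$ the left side is $o_{\mathsf P}(1)$, so it is also $o_{\mathsf P}(1)$ at the minimiser. Therefore
$$\sqrt T\{(\tilde m,\tilde B)-\theta_0\}=-\Lambda^{-1}Z_T+o_{\mathsf P}(1).$$

By (7) and (8), $\sqrt T(\tilde L-L)$ is, up to $o_{\mathsf P}(1)$, a normalised sum of stationary ergodic square-integrable martingale differences in $L^2(W)$. Finite-dimensional projections are asymptotically normal by the martingale central limit theorem (Billingsley 1961). Tightness holds because the covariance operator has finite trace. This gives the limit $Z$.

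Under $\mathcal H_0$, regularity implies that near-minimisers of $\|\tilde L-L_\varphi\|_W$ equal $\varphi_0+O_{\mathsf P}(T^{-1/2})$. Linearising $L_\varphi$ gives the limit $\|Z-\Pi Z\|_W^2$.

By (7), $Z$ differs by an element of a fixed finite-dimensional space from a Gaussian element whose covariance is a positive multiple of $L(u+u')-L(u)L(u')$. This covariance has infinite rank, because $F$ has full support and the functions $u\mapsto e^{-u^\top y}$ are linearly independent in $L^2(W)$. So $Z-\Pi Z$ is a nonzero Gaussian element, and its squared norm has a continuous distribution function. ∎

*Proof of Corollary 1.* At each point $y$, the empirical distribution function of the block statistics has mean $\mathsf P(S_{\ell,W}\le y)$ and variance $O(\ell/T)$. Under $\mathcal H_0$ it therefore converges uniformly in probability to the continuous limit in Theorem 2. This gives the level. If $\operatorname{dist}(F,\mathcal G)>0$, Theorem 1 shows that $S_{T,W}/T$ has a positive limit, while the critical value is $O_{\mathsf P}(\ell)$. ∎

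*Proof of Theorem 3.* In this proof let $h=1/\lceil T^{2/(4s+d)}\rceil$ and $\tau=h^{2s}/\log^2T$. Let $g_0(x)$ have components $1+\min(x_j,1)$, and let $\mathsf P_T$ be the model with $g=g_0$ and $F=F_\tau$.

*Step 1: the null models.* Take a smooth $\psi$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\psi^2(\cdot-k)=1$. Put
$$\zeta(x)=\sqrt\tau\sum_{k\in\mathbb Z^d}\xi_k\,\psi(x/h-k),$$
where the $\xi_k$ are independent standard normal variables over one period and are repeated with period $1/h$ in each coordinate. The covariance $\Sigma(x,x')$ of $\zeta$ equals $\tau$ on the diagonal. It vanishes unless $x-x'$ is within $2h$ of $\mathbb Z^d$ in each coordinate.

Consider the model with $F=G$ and $g=g_0\odot(e^{\zeta-\tau/2},1,\dots,1)$. Outside an event of probability smaller than every power of $T$, we have $\max|\xi_k|\le\log T$. Then
$$\sup|\zeta|\le Ch^s,\qquad|\zeta(x)-\zeta(x')|\le C|x-x'|^s,$$
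which gives A1 for large $M$. Assumption A4 follows from the intermediate value theorem in the first coordinate.

All these chains, and $\mathsf P_T$, satisfy a common Doeblin condition, which gives A3. Their transition kernels converge uniformly in total variation to that of $(g_0,G)$. At a cost $o(1)$ in total variation, we may therefore give $x_1$ the same law in all of them.

*Step 2: interpolation.* Let $\eta_t$ be independent $N(0,\tau)$ variables. For $\lambda\in[0,1]$, let $p_\lambda$ be the marginal density of the path with errors $\varepsilon_t\sim G$ and means
$$g_0(x_{t-1})\odot(e^{\zeta_t-\tau/2},1,\dots,1),\qquad \zeta_t=\sqrt{1-\lambda}\,\zeta(x_{t-1})+\sqrt\lambda\,\eta_t .$$
Then $p_0$ is the mixture of the models in Step 1, and $p_1$ is the density under $\mathsf P_T$.

For a fixed path, $(\zeta_t)$ is a Gaussian vector whose variances do not depend on $\lambda$. The derivative of the log-likelihood in $\zeta_t$ is $\sigma_t=\varepsilon_{t,1}-1$. Gaussian integration by parts, as in Slepian's lemma, gives
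$$\|\partial_\lambda p_\lambda\|_{L^1}\le\mathsf E|Y|,\qquad Y=\sum_{t<t'}\Sigma(x_{t-1},x_{t'-1})\,\sigma_t\sigma_{t'} .$$

Condition on all $\xi_k$ and $\eta_t$. We may assume that $\max|\xi_k|\le\log T$ and $\max|\eta_t|\le1$, since the conditional mean of $|Y|$ is always at most $T^2$. The means then stay in a fixed compact set. The conditional density of $x_t$, and its product with $\sigma_t^2$, are thus at most $Ce^{-c|x|}$.

By the martingale property,
$$\mathsf EY^2=\sum_{t'}\mathsf E\Big\{\sum_{t<t'}\Sigma(x_{t-1},x_{t'-1})\,\sigma_t\Big\}^2 .$$
The term $t=t'-1$ of the inner sum has second moment at most $C\tau^2h^d$. The remaining terms, with $x_{t'-1}$ replaced by a fixed $x$, are $\mathcal F_{t'-2}$-measurable. Their sum therefore has second moment at most
$$C\int e^{-c|x|}\,\mathsf E\Big\{\sum_{t\le t'-2}\Sigma(x_{t-1},x)\,\sigma_t\Big\}^2\mathrm dx\le CT\tau^2h^d .$$
Hence
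$$\|p_1-p_0\|_{L^1}\le CT\tau h^{d/2}+o(1)\le C/\log^2T+o(1),$$
which proves the bound on the power.

*Step 3: the distance.* Write $L_G(u)=\prod_j(1+u_j)^{-1}$. Uniformly in $u$, the LT of $F_\tau$ is
$$L_G(u)+\tau\,L_G(u)\,\frac{u_1^2}{(1+u_1)^2}+O(\tau^2).$$
The derivatives of $L_\varphi$ with respect to the shapes, at $\varphi=\mathbf 1$, are
$$L_G(u)\Big\{\frac{u_j}{1+u_j}-\log(1+u_j)\Big\},\qquad j=1,\dots,d.$$
These $d$ functions and the coefficient of $\tau$ are analytic and linearly independent. They are therefore linearly independent in $L^2(W)$.

Suppose that $\operatorname{dist}(F_\tau,\mathcal G)=o(\tau)$ along a subsequence. Mean-one laws are tight, and an LT is determined by its values on a set of positive Lebesgue measure. So the approximating Gamma laws converge weakly to $G$, and their shapes tend to $\mathbf 1$. Linearising $L_\varphi$ now contradicts the linear independence. Hence $\operatorname{dist}(F_\tau,\mathcal G)\ge c\tau$ for large $T$. ∎
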